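# Sampled Set-Based Value Functions for Stable Analytic Discrete-Time Systems: Sharp Limits of Nonadaptive Disturbance Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based value functions characterize robust domains of attraction, and are evaluated in practice by maximizing over $N$ simulated trajectories. We determine how accurate this evaluation can be when the disturbance signals are chosen without reference to the particular system. We consider uniformly bounded classes of systems on $\mathbb R^n$ that are analytic in the state and polynomial in a box-valued disturbance (quadratic terms allowed), with a stable origin and stage cost $\|x\|^p$. Under exponential stability, the optimal worst-case error is $\exp(-\Theta((\log N)^{(n+1)/(2n+1)}))$, whereas independent uniform signals give $\exp(-\Theta(\sqrt{\log N}))$. Under polynomial stability with decay $k^{-1/q}$, where $q$ is even, $p>q$, and $n\ge4$, the optimal error is $\Theta((\log N)^{-(p-q)/(2q-1)})$, and independent uniform signals attain it. If the polynomially stable systems are also nonexpansive, designed signals achieve an error smaller than every negative power of $\log N$, and we determine the order of its logarithm in every dimension. In none of these classes does any nonadaptive choice achieve an error $O(N^{-c})$ with $c>0$.

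## I. Introduction

The set-based value function of a discrete-time uncertain system assigns to an initial state the sum, over all times, of the largest stage cost on the reachable set. Serry, Fitzsimmons, and Liu [1] introduced it to characterize safe robust domains of attraction (DOAs) under uniform $\ell_p$ stability, a hypothesis that admits polynomial as well as exponential decay. To produce training data, they replace each reachable set by the endpoints of $N$ trajectories driven by random disturbance signals. They observe that $N$ must be large, but give no rate. A subsequent work on controlled systems [2] draws the signal entries independently and uniformly, and adds a few structured signals. In this paper, we ask how large $N$ must be, and how much a better choice of signals could gain.

For sampling-based reachability, Lew, Janson, Bonalli, and Pavone [3] bound the error through covering numbers of a finite-dimensional input set. Liu, Tabbara, Sibai, and Mallada [4], [5] prove nearly matching minimax bounds for recovering the image of a set of initial states at a given horizon. In those settings, the required number of samples is essentially a power of the inverse accuracy. Here the horizon grows as the accuracy improves, and the sampled object is an infinite sequence.

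Infinite sequences do appear in discounted planning. Bubeck and Munos [6] obtain minimax rates for finitely many actions, and error bounds of the form $\exp(-c\sqrt{\log N})$ are known for continuous actions under Lipschitz assumptions [7]. Invariance entropy [8] counts the open-loop signals needed to keep a given system in a given set. These results do not determine what is possible for analytic systems of fixed dimension. Such systems cannot hide arbitrary local modifications, and only their first few Taylor coefficients matter close to the equilibrium.

In this work, we obtain matching upper and lower bounds for three classes of analytic systems with polynomial dependence on the disturbance: (i) exponentially stable systems, (ii) polynomially stable nonexpansive systems, and (iii) general polynomially stable systems of dimension at least four. The bounds match up to constants in the exponent for (i) and (ii), and up to a constant factor for (iii). Independent uniform sampling can be improved in the first two classes and is optimal in the third. The lower bounds apply to the estimator of [1] with any joint distribution of signals that does not depend on the particular system. They do not cover adaptive sampling or model identification.

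Several ingredients come from earlier work. The bound for independent signals is a covering argument, as in [3]. The designed signals rely on counting rounded Taylor coefficients, following Kolmogorov and Tikhomirov [9]. The hard systems are analytic versions of the "combination locks" of reinforcement learning, and the last of them amplifies errors through an unstable direction, the mechanism behind lower bounds on invariance entropy. Our polynomial inequality on an orbit follows Yomdin's approach to discrete Remez inequalities [10].

Section II collects the preliminaries, and Section III formulates the problem and states the results. Sections IV and V prove the upper and lower bounds. Section VI revisits an example from [1], and Section VII concludes. Two technical lemmas are proved in the appendices.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for its closed unit ball, and $\mathbb Z_+$ for the nonnegative integers. For a real power series $g=\sum g_{\beta\gamma}x^\beta w^\gamma$, set

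$$\|g\|_4:=\sum|g_{\beta\gamma}|\,4^{|\beta|}.$$

This norm is submultiplicative. For vector-valued series, we add the norms of the components. Positive constants $c,C$ may change from line to line and depend only on the parameters $n,m,D,M,\lambda,p,q$ introduced below. Throughout, $N$ is sufficiently large and $L:=\log N$.

We use the following case of a theorem of Wongkew [11].

**Lemma 1.** Let $Q\ne0$ be a real polynomial of degree at most $d$ in $r$ variables, and let $0<\delta\le1/d$. The $\delta$-neighborhood of $\{Q=0\}\cap[-2,2]^r$ has volume at most $C_r\,d\delta$.

The hard systems contain a random analytic function

$$a(z)=\sum_{\beta\in\mathbb Z_+^r}a_\beta z^\beta,\tag{1}$$

whose coefficients are independent and uniform on the intervals $|a_\beta|\le2^{-r-1}40^{-|\beta|}$. Every realization satisfies $\sum|a_\beta|20^{|\beta|}\le1/2$. In particular, on $[-2,2]^r$ we have $|a|\le1/2$, and $a$ is $C$-Lipschitz.

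A finite set $Z\subseteq[-1,1]^r$ is *$\Lambda$-norming* for a finite set $\mathcal B$ of multi-indices if every polynomial $P=\sum_{\beta\in\mathcal B}P_\beta z^\beta$ satisfies $\max_\beta|P_\beta|\le\Lambda\max_Z|P|$.

**Lemma 2.** Suppose that $Z$ is $\Lambda$-norming for $\mathcal B$, and that $|\beta|\le d$ on $\mathcal B$. For any fixed numbers $(u_z)_{z\in Z}$ and any $\eta>0$,

$$\mathbb P\big(|a(z)-u_z|\le\eta\ \ \forall z\in Z\big)\le\big(2^{r+1}40^d\Lambda\eta\big)^{|\mathcal B|}.$$

*Proof.* Condition on the coefficients outside $\mathcal B$. Two realizations in the event then differ by a polynomial supported on $\mathcal B$ and bounded by $2\eta$ on $Z$. Hence the event confines each $a_\beta$, $\beta\in\mathcal B$, to an interval of length $2\Lambda\eta$. Independence gives the bound. ∎

## III. Problem formulation

Consider the system

$$x(k+1)=f(x(k),w_k),\qquad w_k\in W:=[-1,1]^m.$$

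Its trajectory from $x$ under a signal $\mathbf w=(w_k)_{k\ge0}$ is denoted by $\varphi^{\mathbf w}_{f,x}$. Fix an integer $D\ge1$, a constant $M\ge2$, and a decay profile $(\rho_k)$.

**Assumption 1.** The map $f$ is a power series in $x$ and a polynomial of degree at most $D$ in $w$, with $\|f\|_4\le M$. For all $x\in\mathbb B_n$, all signals $\mathbf w$, and all $k\in\mathbb Z_+$,

$$\|\varphi^{\mathbf w}_{f,x}(k)\|\le\min\{2\|x\|,M\rho_k\}.$$

We study three classes of maps satisfying this assumption:

- $\mathcal F_{\exp}$, with $\rho_k=\lambda^k$ for a fixed $\lambda\in(0,1)$;
- $\mathcal F_{\rm pol}$, with $\rho_k=(1+k)^{-1/q}$ for a fixed even integer $q\ge2$;
- $\mathcal F_{\rm ne}$, consisting of the maps in $\mathcal F_{\rm pol}$ for which every $f(\cdot,w)$ is $1$-Lipschitz on $\mathbb B_n$.

Fix $p\ge1$, with $p>q$ in the last two cases. With stage cost $\|x\|^p$ and no state constraints, the value function of [1] is

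$$\mathcal V(\{x\})=\sum_{k=0}^\infty H_k^p,\qquad H_k:=\max_{\mathbf w}\|\varphi^{\mathbf w}_{f,x}(k)\|.$$

**Remark 1.** Only the values of $f$ on $2\mathbb B_n\times W$ matter, and they can be extended continuously to the whole space. The origin is uniformly locally $\ell_p$-stable in the sense of [1], with comparison function $\min\{s,\rho_k\}$.

The estimator in [1, Section VI-A] restricts each maximum to a finite list $\Pi$ of signals. Without time truncation, its error is

$$\operatorname{err}_f(x,\Pi):=\sum_{k=0}^\infty\Big(H_k^p-\max_{\mathbf w\in\Pi}\|\varphi^{\mathbf w}_{f,x}(k)\|^p\Big).$$

Every summand is nonnegative. For each class $\mathcal F$, define

$$\overline E_N:=\inf_{\Pi}\ \sup_{f\in\mathcal F,\,x\in\mathbb B_n}\operatorname{err}_f(x,\Pi),\qquad
\underline E_N:=\sup_{x\in\mathbb B_n}\ \inf_{\text{random }\Pi}\ \sup_{f\in\mathcal F}\mathbb E\operatorname{err}_f(x,\Pi),$$

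where the lists have at most $N$ signals. The first quantity requires one deterministic list for all systems and states. The second allows arbitrary randomization, tailored to the initial state. Finally, let $E_N^{\rm iid}:=\sup_{f,x}\mathbb E\operatorname{err}_f(x,\Pi)$, where all entries of the $N$ signals are independent and uniform on $W$. Clearly, $\underline E_N\le\min\{\overline E_N,E_N^{\rm iid}\}$.

**Theorem 3.** Let $D\ge2$ and $M\ge M_0$, where $M_0$ depends only on $n$ and $q$. As $N\to\infty$, with $L=\log N$, the errors have the following orders.

| Class | $\underline E_N$ and $\overline E_N$ | $E_N^{\rm iid}$ |
|---|---|---|
| $\mathcal F_{\exp}$, $n\ge1$ | $\exp\big(-\Theta(L^{\frac{n+1}{2n+1}})\big)$ | $\exp\big(-\Theta(L^{1/2})\big)$ |
| $\mathcal F_{\rm ne}$, $n\ge1$ | $\exp\big(-\Theta(L^{\frac1{n+1}}(\log L)^{\frac n{n+1}})\big)$ | $\Theta\big((L/\log L)^{-\frac{p-q}q}\big)$ |
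| $\mathcal F_{\rm pol}$, $n\ge4$ | $\Theta\big(L^{-\frac{p-q}{2q-1}}\big)$ | $\Theta\big(L^{-\frac{p-q}{2q-1}}\big)$ |

If $n\ge2$, the first row also holds for disturbance-affine systems, that is, for $D=1$. The upper bounds on the errors hold for all $n$, $D$, and $M$.

In the first two classes, the hard system need not change with $N$.

**Theorem 4.** Under the hypotheses of the first or second row, let $(\Pi_N)$ be any sequence of lists with $|\Pi_N|\le N$. There exist one system $f$ in the class and one state $x\in\mathbb B_n$ such that $\operatorname{err}_f(x,\Pi_N)$ obeys the lower bound in the middle column for all sufficiently large $N$.

**Remark 2.** Since $\mathcal V$ is uniformly bounded on each class, the same rates hold for the transformed function $\mathcal W=1-e^{-\mathcal V}$ of [1]. Time truncation can only increase the error. The results concern the training data of [1], and do not affect the soundness of its separate verification step.

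## IV. Upper bounds

Suppose that a list attains every $H_k$, $k\le T$, to within $\delta$. Then

$$\operatorname{err}_f(x,\Pi)\le CT\delta+C\sum_{k>T}\rho_k^p.\tag{2}$$

To use this estimate, we first bound the growth of perturbations.

**Lemma 5.** For $T\ge1$, let $S_T$ be $e^{CT}$, $CT$, or $\exp(CT^{1-1/q})$ for $\mathcal F_{\exp}$, $\mathcal F_{\rm ne}$, or $\mathcal F_{\rm pol}$, respectively, with $C$ sufficiently large. Let $x(\cdot)$ and $x'(\cdot)$ be trajectories from $\mathbb B_n$ of two systems $f,f'$ in the class, under signals $\mathbf w,\mathbf w'$. Suppose that $j\le k\le T$, that $\|x(j)-x'(j)\|\le\eta$, and that

$$\|f(x'(i),w_i)-f'(x'(i),w_i')\|\le\eta,\qquad j\le i<k.$$

Then $\|x(k)-x'(k)\|\le S_T\eta$.

*Proof.* The first and second derivatives of $f$ are bounded by $C$ on $2\mathbb B_n\times W$, which settles the first case. In the second case, both trajectories stay in $\mathbb B_n$, where the Lipschitz constant is one.

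In the third case, put $A(w)=D_xf(0,w)$. Differentiating the trajectories at $x=0$ and using Assumption 1 shows that every product of these matrices has norm at most $2$. Following Rota and Strang [12], define $|\xi|_*$ as the supremum of $\|A\xi\|$ over all such products $A$, including the identity. Then $\|\xi\|\le|\xi|_*\le2\|\xi\|$ and $|A(w)\xi|_*\le|\xi|_*$. In this norm, $f(\cdot,w)$ is $(1+C\rho_i)$-Lipschitz on $\min\{2,M\rho_i\}\mathbb B_n$. The claim follows from $\prod_{i<T}(1+C\rho_i)\le\exp(CT^{1-1/q})$. ∎

### A. Independent signals and grids

Put $\eta=\rho_T^p/(TS_T)$. In the three cases of Lemma 5, $T\log(3/\eta)$ is at most $CT^2$, $CT\log T$, and $CT^{2-1/q}$. We can therefore arrange $(3/\eta)^{mT}\le\sqrt N$ by choosing, respectively,

$$T=\lfloor cL^{1/2}\rfloor,\qquad T=\lfloor cL/\log L\rfloor,\qquad T=\lfloor cL^{q/(2q-1)}\rfloor.$$

Fix $f$, $x$, and a maximizing signal for each $k\le T$. A uniform signal matches the first $mT$ scalar entries of a given signal to within $\eta$ with probability at least $N^{-1/2}$. Thus all maximizing signals are matched, except with probability at most $(T+1)e^{-\sqrt N}$. By Lemma 5 and (2),

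$$E_N^{\rm iid}\le C\sum_{k\ge T}\rho_k^p+CTe^{-\sqrt N}.$$

This gives the upper bounds in the last column of Theorem 3. A grid of mesh $\eta$ in $W^T$ has at most $N$ points and gives the same bound deterministically. In particular, it gives the upper bound on $\overline E_N$ for $\mathcal F_{\rm pol}$.

### B. Designed signals

For $\mathcal F_{\exp}$ and $\mathcal F_{\rm ne}$, we enumerate only a short initial part of the signal. Afterwards the state is small, and it is cheaper to enumerate Taylor polynomials of the system.

Let $\ell$ be large, and choose $T,K,d$ as follows:

$$\begin{aligned}
\mathcal F_{\exp}:&\quad T=\lceil\ell\rceil,&&K=\lceil\ell^{n/(n+1)}\rceil,&&d=\lceil C_1\ell^{1/(n+1)}\rceil;\\
\mathcal F_{\rm ne}:&\quad T=\lceil e^\ell\rceil,&&K=\lceil\sqrt\ell\,\rceil,&&d=\lceil C_1\ell/\log\ell\rceil.
\end{aligned}$$

Put $\eta=e^{-\ell}/(TS_T^2)$. In both cases, $\log(1/\eta)\le C\ell$ and $K\le Cd^n$. For a sufficiently large constant $C_1$, we also have $(M\rho_K)^d\le\eta$.

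Consider all tuples $(f,x,k,\mathbf w)$ such that $k\le T$ and $\mathbf w$ maximizes $\|\varphi^{\mathbf w}_{f,x}(k)\|$. The *signature* of a tuple consists of:

1. the integer $k$;
2. the entries of $w_0,\dots,w_{K-1}$ and of $\varphi^{\mathbf w}_{f,x}(K)$, rounded to multiples of $\eta$;
3. the coefficients of $f$ of degree at most $d$ in $x$, rounded to multiples of $\eta/d^n$.

There are at most $\exp(C\ell d^n)$ signatures. Select one tuple for each signature that occurs, and let $\Pi$ consist of the selected signals.

Take any tuple $(f,x,k,\mathbf w)$, and let $(f',x',k,\mathbf w')$ be the selected tuple with its signature. If $k\le K$, Lemma 5 shows that $\mathbf w'$ attains $H_k$ for $(f,x)$ to within $CS_T\eta$.

Suppose that $k>K$. The three states $\varphi^{\mathbf w}_{f,x}(K)$, $\varphi^{\mathbf w'}_{f,x}(K)$, and $\varphi^{\mathbf w'}_{f',x'}(K)$ are within $CS_T\eta$ of one another. From time $K$ on, all trajectories lie in $M\rho_K\mathbb B_n$, and on that ball

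$$\|f(y,w)-f'(y,w)\|\le C\eta+2M(M\rho_K)^d\le C\eta.$$

Let $\mathbf w''$ agree with $\mathbf w'$ before time $K$ and with $\mathbf w$ afterwards. With $\delta=CS_T^2\eta$, Lemma 5 and the optimality of $\mathbf w'$ for $(f',x')$ give

$$\|\varphi^{\mathbf w'}_{f,x}(k)\|\ge\|\varphi^{\mathbf w'}_{f',x'}(k)\|-\delta\ge\|\varphi^{\mathbf w''}_{f',x'}(k)\|-\delta\ge\|\varphi^{\mathbf w}_{f,x}(k)\|-2\delta.$$

By (2), the error is at most $Ce^{-c\ell}$ for all $f$ and $x$. The requirement $C\ell d^n\le L$ is met by $\ell=cL^{(n+1)/(2n+1)}$ for $\mathcal F_{\exp}$, and by $\ell=cL^{1/(n+1)}(\log L)^{n/(n+1)}$ for $\mathcal F_{\rm ne}$. This completes the upper bounds. ∎

## V. Lower bounds

The systems in this section use only one disturbance coordinate, so we take $m=1$.

### A. Independent signals

Put $U=(1+w)/2$, which is uniform on $[0,1]$.

For $\mathcal F_{\exp}$, take $f(x,w)=\lambda Ux$, a state with $\|x\|=1$, and $T=\lceil\sqrt{2L}\rceil$. The event $\prod_{k<T}U_k\ge1-e^{-T}$ requires each factor to be at least $1-e^{-T}$, so its probability is at most $e^{-T^2}\le N^{-2}$. With probability at least $1-1/N$, it occurs for no signal in the list. The error is then at least $(\lambda/e)^{pT}$.

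For the polynomial classes, define

$$b:=8^{-q},\qquad\phi(s):=s(1+bs^q)^{-1/q},\qquad\sigma_k:=(2^q+bk)^{-1/q}.\tag{3}$$

Then $\sigma_{k+1}=\phi(\sigma_k)$. For $\mathcal F_{\rm ne}$, take $f(x,w)=(U\phi(x_1),0,\dots,0)$ and $x=(1/2,0,\dots,0)$, so that $H_k=\sigma_k$. The variables $-\log U_k$ are standard exponential. Hence the event $\prod_{T\le k<2T}U_k\ge1/e$ has probability at most $1/T!$. Choose $T=\Theta(L/\log L)$ with $T!\ge2N$. With probability at least $1/2$, every sampled trajectory satisfies

$$\|x(k)\|\le\sigma_T/e\le(\sqrt3/e)\,\sigma_k,\qquad2T\le k\le3T.$$

The error is then at least $cT^{1-p/q}$.

These are the lower bounds on $E_N^{\rm iid}$ in the first two rows. The third will follow from $E_N^{\rm iid}\ge\underline E_N$.

### B. Arbitrary signals under exponential stability

The remaining bounds share one argument. We construct systems $f_a$ indexed by (1), an initial state independent of $a$, and a notion of a *successful* signal, with two properties:

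- **(a)** a list with no successful signal has error at least $\varepsilon_N$;
- **(b)** each fixed signal is successful with probability at most $N^{-3}$ over $a$.

Every list of at most $N$ signals then has error at least $\varepsilon_N$ with probability at least $1-N^{-2}$. Fubini's theorem gives $\underline E_N\ge\varepsilon_N/2$. If the family $f_a$ and the initial state do not depend on $N$, the Borel–Cantelli lemma also gives Theorem 4.

Let $\lambda_1,\dots,\lambda_n$ be reciprocals of distinct primes, with $\lambda_1\le\lambda/4$ and $\lambda_i\le\lambda_1/5$ for $i\ge2$. Set

$$d=\lceil(3L)^{1/(2n+1)}\rceil,\qquad K=d^n,\qquad T=\lceil C_1d^{n+1}\rceil,$$

where $C_1$ is a sufficiently large constant.

Suppose first that $n\ge2$. Put $z=(x_1-x_2^2,x_2,\dots,x_n)$ and $v=w-a(z)$, and define $f_a$ by

$$x_1^+=\lambda_1z_1+\lambda_2^2(1+2v)x_2^2,\qquad x_2^+=\lambda_2(1+v)x_2,\qquad x_i^+=\lambda_ix_i\quad(i\ge3).$$

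This map is affine in $w$. Since $\|z_i\|_4\le20$, we have $\|v\|_4\le3/2$, so $\|f_a\|_4$ is bounded in terms of $n$. On $\mathbb B_n$, we have $\|x^+\|\le4\lambda_1\|x\|$, and $|x_i^+|\le\lambda_1|x_i|/2$ for $i\ge2$. Thus $f_a\in\mathcal F_{\exp}$. The purpose of the coordinates $z$ is the identity

$$z_1^+=\lambda_1z_1-\lambda_2^2z_2^2v^2.$$

Start from $z=(\tau,\dots,\tau)$, where $\tau=1/(2n)$. The admissible signal that keeps $v=0$ produces the orbit $z^*(k)=\tau(\lambda_1^k,\dots,\lambda_n^k)$. For an arbitrary signal,

$$z_1(T)=\lambda_1^T(\tau-\Sigma),\qquad\Sigma:=\sum_{k<T}\lambda_1^{-k-1}\lambda_2^2z_2(k)^2v_k^2\in[0,\tau/2],$$

and $\|x(T)\|$ differs from $z_1(T)$ by at most $\frac12(\lambda_1/2)^T$. Call the signal successful if $\Sigma\le2^{1-T}$. An unsuccessful signal has $H_T-\|x(T)\|\ge(\lambda_1/2)^T$. Hence (a) holds with $\varepsilon_N=e^{-CT}$.

Consider a successful signal and a time $k<K$. If $|v_j|\le1/2$ for all $j<k$, then $z_2(k)\ge\tau(\lambda_2/2)^k$, and the bound on $\Sigma$ gives $|v_k|\le e^{CK}2^{-T/2}\le1/2$. By induction, this holds for all $k<K$. It follows that $\|z(k)-z^*(k)\|\le e^{CK}2^{-T/2}$, and therefore

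$$|w_k-a(z^*(k))|\le e^{CK}2^{-T/2},\qquad k<K.\tag{4}$$

For $n=1$, take $z=x$ and $x^+=\lambda_1(1-v^2/4)x$ instead, and call a signal successful if $\prod_{k<T}(1-v_k^2/4)\ge1-2^{-T}$. Both (a) and (4) follow directly.

It remains to prove (b). Let $\mathcal B=\{0,\dots,d-1\}^n$. The $K$ numbers $\xi_\beta=\prod_i\lambda_i^{\beta_i}$ are reciprocals of distinct integers of size at most $e^{Cd}$, so they are $e^{-Cd}$-separated. The Lagrange polynomial $\sum_{k<K}l_kt^k$ that equals one at $\xi_\beta$ and zero at the other nodes thus has $\sum|l_k|\le e^{CdK}$. For $P$ supported on $\mathcal B$,

$$\sum_{k<K}l_kP(z^*(k))=\tau^{|\beta|}P_\beta.$$

Hence $\{z^*(k):k<K\}$ is $e^{Cd^{n+1}}$-norming for $\mathcal B$. For $C_1$ large, Lemma 2 bounds the probability of (4) by $e^{-d^{2n+1}}\le N^{-3}$. Since $T=\Theta(L^{(n+1)/(2n+1)})$, this proves the first row of Theorem 3 and the corresponding case of Theorem 4. ∎

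### C. A reference orbit with polynomial decay

Under polynomial decay, we need an orbit that every nearly optimal signal must follow, and that is norming for polynomials in all its coordinates. We obtain it by storing past inputs in a delay line and penalizing deviations from a polynomial phase sequence.

Fix $\nu\ge0$, and put $r=\nu+1$ and $z=(s,y_1,\dots,y_\nu)$. Given an input $v$ and a small constant $\kappa\in(0,1]$, define

$$y_0:=s^{2q}v,\qquad y_j^+=\kappa(1+bs^q)^{-4}y_{j-1},\quad1\le j\le\nu.\tag{5}$$

If $|v_k|\le2$ at all times, then after the first $\nu$ steps,

$$|y_j(k)|\le2s_{k-j}^{2q}.\tag{6}$$

Let $\Omega$ be the set of $\theta\in[0,1]$ such that

$$\operatorname{dist}\big(\theta k^\nu,\tfrac12+\mathbb Z\big)\ge\tfrac1{20}(1+|k|)^{-2}\qquad\forall k\in\mathbb Z,$$

with $0^0=1$. By a union bound, $\Omega$ has measure at least $3/4$. For $\theta\in\Omega$, the phases $\psi_k=\pi\theta k^\nu$ satisfy $|\tan\psi_k|\le10(1+|k|)^2$. Define the reference input and orbit by

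$$v_k^*=\kappa\sigma_k^{2q}\tan\psi_k,\qquad y_j^*(k)=\kappa^{j+1}\sigma_k^{4q}\tan\psi_{k-j},\qquad z^*(k)=(\sigma_k,y^*(k)).$$

They satisfy (5), because $(1+b\sigma_k^q)^{-4}=(\sigma_{k+1}/\sigma_k)^{4q}$. For small $\kappa$, we have $|v_k^*|\le1/2$ and $\|z^*(k)\|\le1$ for all $k\ge0$.

With $Z_j=\kappa^{j+1}s^{4q}+\mathrm iy_j$ for $0\le j\le\nu$, set

$$G(z,v):=\operatorname{Im}\Big(e^{-\mathrm i\pi\theta\nu!}\prod_{j\text{ even}}Z_j^{\binom\nu j}\prod_{j\text{ odd}}\overline{Z_j}^{\binom\nu j}\Big).$$

This is a real polynomial, affine in $v$, whose coefficients are bounded independently of $\theta$ and $\kappa$. On the reference orbit, $\arg Z_j\equiv\psi_{k-j}\pmod\pi$. Writing $\nabla$ for the backward difference, we have $\nabla^\nu\psi_k=\pi\theta\nu!$, and therefore $G(z^*(k),v_k^*)=0$.

Below, $\kappa$ is fixed sufficiently small in terms of $\nu$ and $q$. Constants in expressions of the form $C\kappa$ do not depend on $\kappa$. For a large integer $K$, write $I_K=\{40K,\dots,41K-1\}$.

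**Lemma 6** (proved in Appendix A). Let $0\le k_0\le40K$ and $0<\eta\le1$. Suppose that (5) holds from time $k_0$, with $y(k_0)=y^*(k_0)$, and that

$$|v_k|\le2,\qquad|s_k-\sigma_k|\le\eta,\qquad|G(z(k),v_k)|\le\eta$$

for $k_0\le k<41K$. Then $|v_k-v_k^*|+\|z(k)-z^*(k)\|\le K^C\eta$ at these times.

**Lemma 7** (proved in Appendix B). Let $t\ge1$. For all $\theta\in\Omega$ outside a set of measure at most $C/t$, the set $\{z^*(k):k\in I_K\}$ is $K^{Cd}$-norming for $\{\beta:|\beta|\le d\}$ whenever $1\le d\le cK^{1/r}/t$.

In both constructions below, $v=w-a(z)$. The reference orbit is then realized by the admissible signal $w_k=v_k^*+a(z^*(k))$. Moreover, the conclusion of Lemma 6 implies

$$|w_k-v_k^*-a(z^*(k))|\le K^C\eta,\qquad k\in I_K.$$

Neither $v_k^*$ nor $z^*(k)$ depends on $a$. Thus, for $\theta$ and $d$ as in Lemma 7, Lemma 2 shows that a fixed signal satisfies the hypotheses of Lemma 6 with probability at most

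$$\big(K^{Cd}\eta\big)^{\binom{d+r}r}.\tag{7}$$

### D. Nonexpansive systems

Take $\nu=n-1$, $x=z$, and $v=w-a(z)$. Define $f_a$ by (5) and

$$s^+=\phi(s)\big(1-\kappa s^qG(z,v)^2\big).$$

This map has degree at most two in $w$, fixes the origin, and has $\|f_a\|_4$ bounded in terms of $n$ and $q$.

We first check that it is nonexpansive on $\mathbb B_n$. Put $u=bs^q/2$. Then $0<\phi'(s)=(1+bs^q)^{-1-1/q}\le1-u$. The gradient of the penalty term $\kappa\phi(s)s^qG^2$ has norm at most $C\kappa s^q$. The derivatives of $y^+$ with respect to $s$ and $y$ are at most $C\kappa|s|^{q-1}$ and $C\kappa$. For small $\kappa$, the Jacobian therefore maps a vector $(\xi,\upsilon)\in\mathbb R\times\mathbb R^\nu$ to a vector satisfying

$$|\xi^+|\le(1-\tfrac34u)|\xi|+\tfrac14u\|\upsilon\|,\qquad\|\upsilon^+\|^2\le\tfrac12u\xi^2+\tfrac12\|\upsilon\|^2.$$

By convexity, $|\xi^+|^2\le(1-\frac34u)\xi^2+\frac14u\|\upsilon\|^2$. Adding the two squared bounds shows that the Jacobian has norm at most one.

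Trajectories from $\mathbb B_n$ satisfy $|s_k|\le(1+bk)^{-1/q}$, and (6) gives $\|y(k)\|\le C(1+k)^{-2}$. Hence $f_a\in\mathcal F_{\rm ne}$.

Start from $z^*(0)$, and put $\Delta_k=s_k^{-q}-\sigma_k^{-q}$. Then $\Delta_0=0$. Since $(s^+)^{-q}\ge(s^{-q}+b)(1+\kappa s^qG^2)$, we have

$$\Delta_{k+1}\ge\Delta_k+\kappa G(z(k),v_k)^2.\tag{8}$$

For a large $T\ge41K$, call a signal successful if $\Delta_T\le T^{-1/4}$. An unsuccessful signal satisfies

$$\|x(T)\|\le\big(\sigma_T^{-q}+T^{-1/4}\big)^{-1/q}+CT^{-2}\le\sigma_T-cT^{-7/4}+CT^{-2}\le H_T-T^{-2}.$$

Thus (a) holds with $\varepsilon_N=T^{-2p}$. By (8), a successful signal satisfies the hypotheses of Lemma 6 with $k_0=0$ and $\eta=CT^{-1/8}$.

Apply Lemma 7 with $K=d^{4n}$ and $t=d^2$. The exceptional measures are summable in $d$, so one $\theta\in\Omega$ works for all large $d$. Fix this $\theta$, and take $T=d^{C_1d}$ for a sufficiently large integer $C_1$. By (7), the probability of success is at most $\exp(-cd^{n+1}\log d)$. Property (b) therefore holds for some $d=\Theta((L/\log L)^{1/(n+1)})$, and then

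$$\log(1/\varepsilon_N)=\Theta(d\log d)=\Theta\big(L^{1/(n+1)}(\log L)^{n/(n+1)}\big).$$

This proves the second row of Theorem 3 and completes the proof of Theorem 4. ∎

### E. General polynomially stable systems

We now add a coordinate that amplifies the penalty at the largest rate permitted by Lemma 5. Take $\nu=2$, $x=(s,h,y_1,y_2)$, $z=(s,y_1,y_2)$, and $v=w-a(z)$. Any further state coordinates are mapped to zero. With $\zeta=s+\mathrm ih$ and $\mu=1/10$, define $f_a$ by (5) and

$$\zeta^+=\zeta\,(1+b|\zeta|^q)^{-1/q}\,e^{(\mathrm i-\mu)\kappa h}\,\big(1+(\mathrm i-2\mu)\kappa G(z,v)^2\big).$$

This map is quadratic in $w$. Since $q$ is even and $b\|(s^2+h^2)^{q/2}\|_4\le1/2$, the norm $\|f_a\|_4$ is bounded in terms of $q$.

For $\|x\|\le2$ and small $\kappa$, the last factor equals $e^{-g'+\mathrm ig}$, where $g\ge\kappa G^2/2$ and $\mu g\le g'\le g$. Writing $\zeta=Re^{\mathrm i\omega}$, with $\omega$ lifted to $\mathbb R$, we obtain

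$$\omega^+=\omega+\kappa R\sin\omega+g,\qquad R^+=\phi(R)\,e^{-\mu\kappa R\sin\omega-g'}.\tag{9}$$

In particular,

$$R^+e^{\mu\omega^+}\le\phi(R)\,e^{\mu\omega}.\tag{10}$$

*Membership in the class.* The map $\omega\mapsto\omega+\kappa R\sin\omega$ is nondecreasing and fixes $\pi\mathbb Z$, and $g\ge0$. Thus the angle never falls below a multiple of $\pi$ that it has reached, and $\omega_k\ge\omega_j-\pi$ for $j\le k$. Put $P_k=\prod_{j<k}(1+bR_j^q)$. Provided that the states before time $k$ lie in $2\mathbb B_n$, (10) gives

$$R_k^qP_k\le e^{q\mu\pi}R_j^qP_j,\qquad j\le k.\tag{11}$$

Hence $R_k\le1.4R_0$. Also, $\|y(k)\|\le C\kappa\|x(k-1)\|\le\|x(k-1)\|/4$. Induction now gives $\|x(k)\|\le2\|x(0)\|$ for all $k$ and all $x(0)\in\mathbb B_n$. Summing (11) over $j<k$ yields

$$bkR_k^qP_k\le e^{q\mu\pi}\sum_{j<k}bR_j^qP_j=e^{q\mu\pi}(P_k-1).$$

So $R_k\le Ck^{-1/q}$. Together with (6), this proves $f_a\in\mathcal F_{\rm pol}$.

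*Unsuccessful signals.* Start from $z=z^*(40K)$ and $h=0$, and relabel the initial time as $40K$. Then $\omega_{40K}=0$. The reference signal keeps $h=0$, so $H_k\ge\sigma_k$. By (9), $\omega_k\ge1$ implies $\omega_{k+1}\ge1$, and $\omega_k\in[0,1)$ implies $\omega_{k+1}\ge\omega_k$. Call a signal successful if $\omega_{42K}<1$.

For an unsuccessful signal and $42K\le k<43K$, (10) and (6) give

$$\|x(k)\|\le e^{-\mu}\sigma_{40K}+CK^{-2}\le0.92\,\sigma_{40K},$$

whereas $H_k\ge(40/43)^{1/2}\sigma_{40K}\ge0.96\,\sigma_{40K}$. Summing over these $K$ times proves (a) with $\varepsilon_N=cK^{1-p/q}$.

*Successful signals.* Up to time $42K$, the angle is nondecreasing and lies in $[0,1)$. By (9),

$$\phi(R_k)e^{-(\omega_{k+1}-\omega_k)}\le R_{k+1}\le\phi(R_k).$$

The function $\phi$ is increasing, and $\phi(tR)\ge t\phi(R)$ for $0\le t\le1$. Induction gives $\sigma_ke^{-\omega_k}\le R_k\le\sigma_k$. Consequently, $\omega_{k+1}\ge(1+cK^{-1/q})\omega_k$ for $k<42K$, and

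$$\omega_{41K}\le(1+cK^{-1/q})^{-K}\le\exp(-cK^{1-1/q}).$$

For $k\in I_K$, both $|s_k-\sigma_k|$ and $G(z(k),v_k)^2$ are at most $C\omega_{41K}$. The hypotheses of Lemma 6 thus hold with $k_0=40K$ and $\eta=\exp(-cK^{1-1/q})$.

Apply Lemma 7 with $r=3$ and a constant $t$ large enough that the exceptional set has measure at most $1/2$. This provides a suitable $\theta\in\Omega$, with $d=\lfloor cK^{1/3}\rfloor$. We have $d\log K=o(K^{1-1/q})$ and $\binom{d+3}3\ge cK$. By (7), the probability of success is at most $\exp(-cK^{2-1/q})$. Hence (b) holds with $K=\lceil CL^{q/(2q-1)}\rceil$, and

$$\varepsilon_N\ge cL^{-(p-q)/(2q-1)}.$$

This completes the proof of Theorem 3. ∎

## VI. An example with polynomial stability

Logarithmic accuracy is not confined to constructed systems. Consider the planar system of [1, Section VII-C], without its state constraint:

$$x^+=\big(\cos(\|x\|^2)-w\|x\|^2\big)x,\qquad w\in[1,2],\qquad p=4.$$

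Fix an initial state with $0<\|x\|\le1/2$. In this section, constants may depend on that state. The numbers $t_k=\|x(k)\|^{-2}$ satisfy $t_{k+1}\ge t_k+2$ and $t_{k+1}=t_k+2w_k+O(1/t_k)$. Therefore, uniformly over signals,

$$t_k=2\sum_{j<k}w_j+O(\log k).$$

The constant signal $w\equiv1$ gives $t_k\le2.1k$ for large $k$. For independent uniform entries, Hoeffding's inequality gives $\mathbb P(\sum_{j<k}w_j\le1.25k)\le e^{-k/8}$. With probability at least $1/2$, all $N$ signals thus have $t_k\ge2.4k$ for every $k\ge9L$. The expected error is at least

$$\frac12\sum_{k\ge9L}\big(2.1^{-2}-2.4^{-2}\big)k^{-2}\ge\frac c{\log N}.$$

Here the remedy is simple. The map $R\mapsto R(\cos(R^2)-R^2)$ is increasing on $[0,1/2]$, so adding the signal $w\equiv1$ removes the error entirely. By Theorem 3, no such fixed addition helps across $\mathcal F_{\rm pol}$. For $q=2$, $p=4$, and $n\ge4$, worst-case accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-3/2}))$ nonadaptive signals, however they are chosen.

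## VII. Conclusion

We determined how far nonadaptive signal design can improve the trajectory-based evaluation of the value functions of [1], for three classes of analytic systems with a stable equilibrium. Design improves the rate under exponential stability, and improves it greatly for polynomially stable nonexpansive systems, but does not yield a power of $N$ in either class. For general polynomially stable systems of dimension at least four, it gains at most a constant factor in the error.

Three questions remain open: the sharp rate for $\mathcal F_{\rm pol}$ in dimensions below four, an efficient construction of the lists in Section IV-B, and the rates for these classes when each signal may depend on earlier simulations.

## Appendix A. Proof of Lemma 6

Let $\tilde y$ solve (5) with the same inputs and initial value, but with $\sigma_k$ in place of $s_k$. The delay line has memory $\nu$, so $\|y(k)-\tilde y(k)\|\le C\eta$. Hence $|G((\sigma_k,\tilde y(k)),v_k)|\le C\eta$.

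Define $\chi_k$ by $v_k=\kappa\sigma_k^{2q}\tan\chi_k$ for $k\ge k_0$, and put $\chi_k=\psi_k$ for $k<k_0$. Then

$$\tilde y_j(k)=\kappa^{j+1}\sigma_k^{4q}\tan\chi_{k-j}.$$

At these points, $\arg Z_j\equiv\chi_{k-j}\pmod\pi$ and $|Z_j|\ge K^{-C}$. The definition of $G$ gives

$$|\sin\nabla^\nu(\chi-\psi)_k|\le K^C\eta,\qquad k_0\le k<41K.$$

The function $|\sin|$ is subadditive, and $\chi-\psi$ vanishes before $k_0$. Summing $\nu$ times, over at most $41K$ terms each time, yields $|\sin(\chi_k-\psi_k)|\le K^C\eta$. Both $|\tan\chi_k|$ and $|\tan\psi_k|$ are at most $K^C$, so

$$|\tan\chi_k-\tan\psi_k|=\frac{|\sin(\chi_k-\psi_k)|}{|\cos\chi_k\cos\psi_k|}\le K^C\eta.$$

The bounds on $v_k-v_k^*$ and $z(k)-z^*(k)$ follow. ∎

## Appendix B. Proof of Lemma 7

*Step 1: Many orbit points are separated.* Put $\delta=K^{-1/r}$. Call distinct $k,k'\in I_K$ *close* if $|k-k'|\le\delta K$ and

$$\operatorname{dist}\big(\theta((k-j)^\nu-(k'-j)^\nu),\mathbb Z\big)\le\delta,\qquad1\le j\le\nu.$$

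We claim that a given pair is close only for a set of $\theta\in[0,1]$ of measure at most $C\delta^\nu$. This is trivial if $\nu=0$.

Otherwise, for $1\le i\le\nu$, let $F_i(k)=\nabla^{\nu-i}(k-1)^\nu$. This polynomial has degree $i$. It is an integer combination of $(k-1)^\nu,\dots,(k-\nu)^\nu$, with coefficients of total absolute value at most $2^\nu$. By the mean value theorem, the integers $l_i=|F_i(k)-F_i(k')|$ satisfy $l_i=\Theta(|k-k'|K^{i-1})$. In particular, $l_{i+1}/l_i\ge cK\ge c/\delta$.

Closeness implies $\operatorname{dist}(l_i\theta,\mathbb Z)\le2^\nu\delta$ for every $i$. The $i$th condition describes intervals of length $2^{\nu+1}\delta/l_i$ centered at the multiples of $1/l_i$. At most $Cl_1$ intervals of the first family meet $[0,1]$. Each interval of family $i$ meets at most $C\delta l_{i+1}/l_i$ intervals of family $i+1$. The intersection is therefore covered by $C\delta^{\nu-1}l_\nu$ intervals of length $C\delta/l_\nu$, which proves the claim.

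The mean number of close pairs is thus at most $\delta K^2\cdot C\delta^\nu=CK$. By Markov's inequality, there are at most $tK$ close pairs unless $\theta$ lies in a set of measure $C/t$. Fix $\theta\in\Omega$ outside that set. By Turán's theorem, a graph with $K$ vertices and at most $tK$ edges has an independent set of size at least $K/(1+2t)$. So at least $K/(3t)$ indices are pairwise not close.

Passing to a subset $J$ with $|J|\ge2^{-\nu}K/(3t)$, we find signs $\epsilon_j\in\{-1,1\}$ such that

$$\hat z_k:=\big(\sigma_k/\bar\sigma,\ (\tan\psi_{k-1})^{\epsilon_1},\dots,(\tan\psi_{k-\nu})^{\epsilon_\nu}\big)\in[-1,1]^r,\qquad k\in J,$$

where $\bar\sigma=\sigma_{40K}$. These points are $2c_0\delta$-separated for a constant $c_0\in(0,1)$. Indeed, if $|k-k'|>\delta K$, the first coordinates differ by at least $c\delta$. Otherwise, some pair of phases differs by more than $\pi\delta$ modulo $\pi$, and both $\arctan$ and $\operatorname{arccot}$ are $1$-Lipschitz.

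*Step 2: A polynomial that is small on the orbit is small on a ball.* Let $P$ have degree at most $d$, and let $\eta>\max_{k\in I_K}|P(z^*(k))|$. Define

$$Q(\xi,u):=\Big(\prod_{j:\,\epsilon_j=-1}u_j^d\Big)\,P\Big(\bar\sigma\xi,\ \big(\kappa^{j+1}(\bar\sigma\xi)^{4q}u_j^{\epsilon_j}\big)_{j=1}^\nu\Big).$$

This is a polynomial of degree at most $Cd$, and $|Q(\hat z_k)|<\eta$ for $k\in J$. Distinct monomials of $P$ give distinct monomials of $Q$, with coefficients multiplied by at least $K^{-Cd}$.

The open balls of radius $c_0\delta$ about the points $\hat z_k$ are disjoint, and their total volume is at least $c|J|\delta^r\ge c/t$. If each of them met the zero set of the nonzero polynomial $Q^2-\eta^2$, Lemma 1 would give $c/t\le Cd\delta$. This is false when $d\le cK^{1/r}/t$ with a sufficiently small constant, a condition that also ensures that Lemma 1 applies. Hence $|Q|<\eta$ throughout one of the balls.

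*Step 3: Interpolation.* That ball contains a product grid with $\deg Q+1$ points per side and spacing at least $c\delta/d\ge cK^{-2}$. Lagrange interpolation in each variable bounds every coefficient of $Q$ by $K^{Cd}\eta$. The same bound, with a larger $C$, holds for the coefficients of $P$. Letting $\eta$ decrease to $\max_{k\in I_K}|P(z^*(k))|$ completes the proof. ∎
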